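# Regret-Preserving Algorithm Selection in Online Optimization: Portfolios, Predictions, and Path Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who provisions resources online can choose among many algorithms, step sizes and predictors. The right choice depends on how accurate the predictions will be and on how far the optimal solution will move, and neither is known in advance. The standard ways of choosing online add a term of order $\sqrt T$, or a fraction of the total cost, to the regret. This can erase what the predictions gained. We show that neither loss is necessary. For convex costs with switching costs on a domain of diameter $D$, we combine any $K$ online algorithms into one whose dynamic regret, on every instance, is at most $1+\epsilon$ times the smallest of their regrets plus a term independent of the horizon. The same meta-algorithm handles all path length constraints $L$ at once. There, selection amounts to measuring the best candidate on subintervals with a path budget of $L+O(D\log K)$, and we prove that both the subintervals and the $\log K$ are needed. It follows that in every prediction model with an additive error budget, knowing the budget and the path length is worth at most a constant factor in minimax regret, apart from one timeslot of loss per diameter of path length.

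**Additional Key Words and Phrases:** online optimization; meta-algorithms; dynamic regret; switching costs

## 1 INTRODUCTION

A cloud provider must fix the capacity of a service before it sees the demand. It pays for the capacity, for any shortfall, and for each change of allocation. The last cost ties the decisions together in time, and many online algorithms have been designed around it. Online Gradient Descent (OGD) [23] uses no predictions, Online Balanced Descent (OBD) [6] uses one step of them, and Committed Horizon Control (CHC) [5] uses several.

Comden, Yao, Chen, Xing and Liu [8] put these algorithms on a common scale. They bounded the regret of each against the best trajectory of path length at most $L$, in terms of a budget on prediction error. The bounds are incomparable, and on real traces the winner changes with the workload and the switching cost. They therefore proposed a meta-algorithm that selects among the candidates online. They left open its theoretical performance, and asked how information about the optimal path length could be used in selection.

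The difficulty is that the selector has a regret of its own. Treating the candidates as experts gives a bound that adds order $\sqrt T$ to the best regret, so a candidate with regret $T^{1/4}$ loses its advantage. This paper shows that selection can preserve the regret itself. Write $\Delta$ for the range of the cost of one timeslot. The contributions are as follows.

1. We show that the rule of [8] can have linear regret even when every candidate has constant regret. We then construct a meta-algorithm, SELECT, and prove one inequality that bounds its regret for every candidate and every path length. The best candidate may change over time. (Section 4)

2. For arbitrary candidates, the regret against the offline optimum satisfies
$$R^{\rm SELECT}\le(1+\epsilon)\min_i R^{\mathcal A_i}+O\big(\epsilon^{-2}\Delta(1+\ln K)\big)$$
on every instance. A companion bound holds for all $L$ at once. In particular, one algorithm attains all three types of guarantee in [8] without knowing the errors or $L$. (Sections 5.1 and 5.2)

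3. For any $K$ additive error models, one algorithm is within a constant factor of the minimax regret for every model, every budget and every $L\ge 4D\lceil 1+\ln K\rceil$, up to an additive $O(\Delta L/D)$. (Section 5.3)

4. We prove that the dependence on $K$ is optimal, and that for finite $L$ the candidates must be judged on subintervals. (Section 6)

## 2 RELATED WORK

Blum and Burch [4] combine $K$ algorithms for a metrical task system at $1+\epsilon$ times the best total cost plus a constant. Later work treats switching benchmarks [2] and the tradeoff between consistency and robustness [7]. Total cost typically grows linearly, so such guarantees do not preserve a small regret.

In dynamic regret, the usual way to remove the knowledge of $L$ is to run exponential weights over a grid of step sizes. This is done by Ader [20] and, with switching costs, by SAder [19] and its descendants [15]. The overhead is of order $\sqrt T$. It can be reduced for particular problem-dependent bounds by designing the meta-learner together with the base learners [22]. For black-box candidates, the combiners of [10, 13], recently extended in [19], lose $O(1)$ against one designated algorithm and $O(\sqrt{T\log T})$ against the other. Reductions among static, switching and dynamic regret at the standard rates appear in [17, 18].

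Two results are closest to ours. Cutkosky [9] combines comparator-adaptive learners on unbounded domains by adding their iterates. Bhaskara et al. [3] combine restartable learners on a bounded domain and lose a factor $O(\log K)$ against the best monotone bound on static regret. Neither treats switching costs or a family of benchmarks indexed by path length.

We borrow several ideas. Pricing the comparator's movement gives the unfair benchmark studied in [1]. Subtracting a potential from costs is familiar from reward shaping [16]. Our buffer is a form of truncated variation [14], and a related accumulator appears in [21]. Chains of two-way combiners with unequal priors come from [10, 11, 13], inflated costs from unfair task systems [12], and restarting on observed regret from [3]. The new step is to order the benchmarks by price and to charge all movement of the selector to the candidates' shortfall against those benchmarks.

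## 3 PROBLEM FORMULATION

### 3.1 Model

The action space $\mathcal X$ is a compact convex subset of a finite-dimensional normed space. It has diameter $D>0$ and contains the starting point $x_0$. In timeslot $t$ the algorithm receives side information $\hat y_t$, such as forecasts, and chooses $x_t\in\mathcal X$. A continuous convex function $f_t$ is then revealed, and the trajectory $x$ pays
$$\ell_t(x)=f_t(x_t)+\alpha\|x_t-x_{t-1}\|,\qquad \alpha\ge0 .$$
Nothing is assumed about $\hat y_t$. We assume a known $\Delta>0$ with
$$\max_{\mathcal X}f_t-\min_{\mathcal X}f_t+2\alpha D\le\Delta\quad\text{for all }t. \tag{1}$$
For $G$-Lipschitz costs one can take $\Delta=(G+2\alpha)D$. Algorithms are deterministic, which by convexity loses nothing. The letter $C$ denotes absolute constants.

### 3.2 Dynamic Regret

For an interval $I=(s,t]$ of timeslots and points $u_s,\dots,u_t\in\mathcal X$, let
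$$\mathrm{cost}_I(u)=\sum_{r\in I}\ell_r(u),\qquad \mathrm{len}_I(u)=\sum_{r\in I}\|u_r-u_{r-1}\| .$$
We omit $I$ when it is $(0,T]$.

**Definition 1.** *The $L$-constrained dynamic regret of $\mathcal A$ on a given instance is*
$$R^{\mathcal A}(L)=\mathrm{cost}(\mathcal A)-\min\{\mathrm{cost}(u):u_0=x_0,\ \mathrm{len}(u)\le L\}.$$

This is the metric of [8] before the supremum over instances is taken. The regret against the offline optimum is $R^{\mathcal A}(\infty)$.

We replace the constraint by a *price* $\lambda\ge0$ on path length. Let
$$P^\lambda(I)=\min_u\{\mathrm{cost}_I(u)+\lambda\,\mathrm{len}_I(u)\},\qquad c_\lambda=\Delta+\lambda D .$$
Let $P^\lambda_t$ be the same minimum on $(0,t]$ with $u_0=x_0$, and let $p^\lambda_t=P^\lambda_t-P^\lambda_{t-1}$. These numbers are known at the end of timeslot $t$. For all $L$ and $\lambda$,
$$R^{\mathcal A}(L)\le\mathrm{cost}(\mathcal A)-P^\lambda_T+\lambda L. \tag{2}$$
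Splitting an optimal path, and joining two optimal paths, give
$$P^\lambda(I)\le\sum_{t\in I}p^\lambda_t\le P^\lambda(I)+c_\lambda. \tag{3}$$
In particular $p^\lambda_t\ge\min f_t$, so $\ell_t(x)-p^\lambda_t\le\Delta$ for every trajectory.

### 3.3 Regret on Subintervals

An algorithm can have small $L$-constrained regret because large gains cancel large losses. Theorem 10 shows that no selector can inherit such luck. We therefore let the comparator choose the periods in which it competes.

**Definition 2.** *The excess of $\mathcal A$ at price $\lambda$ on an interval $J$ is*
$$H^\lambda(\mathcal A;J)=\max\sum_k\big(\mathrm{cost}_{I_k}(\mathcal A)-P^\lambda(I_k)-c_\lambda\big),$$
*where the maximum is over all families, possibly empty, of disjoint intervals $I_k\subseteq J$. The piecewise regret of $\mathcal A$ is*
$$\bar R^{\mathcal A}(L)=\max\sum_k\big(\mathrm{cost}_{I_k}(\mathcal A)-\mathrm{cost}_{I_k}(u^k)\big),$$
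*where the maximum is over disjoint intervals $I_k$ and paths $u^k$ with $\sum_k(D+\mathrm{len}_{I_k}(u^k))\le L$.*

The usual telescoping proofs of dynamic regret apply on every interval, and so bound the excess as well (Appendix A.7). At price zero, the excess of any algorithm is at most its ordinary regret $R(\infty)$ (Appendix A.6).

A *portfolio* consists of online algorithms $\mathcal A_{i,\lambda}$ for $i=1,\dots,K$. A candidate may use $\lambda$, for example to set its step size, or ignore it. We write $\kappa=1+\ln K$.

## 4 ALGORITHM SELECTION

### 4.1 Selection by Past Cost

Every $\pi$ timeslots, the meta-algorithm of [8] moves to the candidate that minimizes its cumulative cost plus the cost of switching to it.

**Theorem 1.** *Let $\alpha>0$. For every $\pi$ and $T$ there is an instance on $[0,D]$, with linear costs of slope at most $4\alpha/\pi$ in magnitude, and there are two candidates, each with $R(\infty)\le6\alpha D$, on which this rule has $R(\infty)\ge 2\alpha DT/\pi-9\alpha D$.*

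The proof is in Appendix A.1. The rule chases swings in cost that even the offline optimum can hardly exploit. Our construction begins by filtering them out.

### 4.2 Buffers and Accounts

For real sequences, write $a\preceq_c a'$ if $\sum_{t\in I}(a_t-a'_t)\le c$ for every interval $I$. The *buffer* of capacity $c$ for a sequence $a$ has level $Z$ and overflow $o$, given by $Z_0=0$ and
$$Z_t=\min\{c,(Z_{t-1}+a_t)^+\},\qquad o_t=(Z_{t-1}+a_t-c)^+ .$$

**Lemma 2.** *We have $a_t\le Z_t-Z_{t-1}+o_t$. Every interval $J=(s,t]$ contains disjoint intervals $I_k$ with*
$$\sum_Jo\le Z_s+\sum_k\Big(\sum_{I_k}a-c\Big).$$
*In particular, if $a\preceq_c0$ then the buffer never overflows.*

**Definition 3.** *An account of width $c\ge\Delta$ and price range $[\underline\lambda,\overline\lambda]$ is an online trajectory $x$ with numbers $m_t$ and $e_t\ge0$, known at the end of timeslot $t$, such that*

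- *(C1) $\ell(x)\preceq_c m+e$;*
- *(C2) $m\preceq_c p^\mu$ for all $\mu\ge\overline\lambda$;*
- *(C3) $p^\mu\preceq_c m+e$ for all $\mu\le\underline\lambda$.*

*Its value with markup $\theta\ge1$ on an interval $I$ is $V_\theta(\cdot\,;I)=\sum_{t\in I}(m_t+\theta e_t)$.*

An account splits cost into a benchmark part $m$ and a *waste* $e$. It remains an account if the width or range is enlarged, or if it is restricted to a later window of time. Time is then counted from the start of that window.

Accounts can be mixed. Let $q_0,q_1,\dots$ be probability vectors, with $q_t$ known at the end of timeslot $t$ and $q_{-1}=q_0$. Put $\nu_t=\frac12\|q_t-q_{t-1}\|_1$ and
$$x_t=\sum_iq_{t-1}(i)x^i_t,\qquad m_t=\sum_iq_t(i)m^i_t-c\nu_t,\qquad e_t=\sum_iq_t(i)e^i_t+3c\nu_t+c\nu_{t-1}. \tag{4}$$

**Lemma 3.** *If the $(x^i,m^i,e^i)$ are accounts with a common width $c$ and a common range, then (4) is an account with that width and range.*

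Both lemmas are proved in Appendix A.2. The width does not grow, so mixing can be repeated to any depth.

### 4.3 A Single Price

Fix $\epsilon\in(0,1]$ and let $\delta=\epsilon/6$. At a single price we run exponential weights on the candidates' waste.

> **Algorithm 1** TRACK$(\lambda)$
>
> 1. Set $c=c_\lambda$, $\tau=4c/\delta$ and $h=8c\kappa/\delta^2$.
> 2. For each $i$, let $x^i$ be the trajectory of $\mathcal A_{i,\lambda}$ and let $m^i=p^\lambda$. Let $e^i$ be the overflow of the buffer of capacity $c$ for $\ell(x^i)-p^\lambda$.
> 3. Divide time into phases. Let $E^i_t$ be the sum of $e^i$ from the start of the current phase through $t$. End the phase after the first timeslot with $\min_iE^i_t\ge h$.
> 4. Return the mixture (4) with $q_0$ uniform and $q_t(i)\propto\exp(-E^i_t/\tau)$.

**Lemma 4.** *TRACK$(\lambda)$ is an account of width $c_\lambda$ and range $[\lambda,\lambda]$. For every partition of $(0,T]$ into intervals $J_1,\dots,J_S$ and all indices $i_1,\dots,i_S$,*
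$$V_\theta(\mathrm{TRACK}(\lambda))\le P^\lambda_T+\theta(1+2\delta)\sum_{s=1}^SH^\lambda(\mathcal A_{i_s,\lambda};J_s)+\frac{24\,\theta S c_\lambda\kappa}{\delta^2}.$$

The proof is in Appendix A.3.

### 4.4 Two Price Ranges

Accounts at different prices have different benchmarks, and these may drift apart linearly in time. The drift, however, goes in only one direction, toward the lower price. The weight on the lower-priced account therefore needs to fall only when that account records waste, and a small markup on this waste pays for the movement.

Let $A$ and $F$ be accounts of width $c$, with every price in the range of $F$ at most every price in the range of $A$. Let $\theta\ge1$, $\gamma>0$, $\theta+\gamma\le2$ and $\omega\in(0,1]$.

> **Algorithm 2** MERGE$(A,F;c,\theta,\gamma,\omega)$
>
> 1. Set $\tau=36c/\gamma$, $\sigma_0=0$ and $\phi(\sigma)=\tau\ln(1+\omega\exp(\sigma/\tau))$.
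> 2. Let $Z$ be the level of the buffer of capacity $2c$ for $m^F-m^A-\theta e^A$.
> 3. Set $g_t=m^A_t+\theta e^A_t-m^F_t+Z_t-Z_{t-1}$ and $\sigma_t=\sigma_{t-1}+g_t-(\theta+\gamma)e^F_t$.
> 4. Return the mixture (4) with weight $q_t=\phi'(\sigma_t)$ on $F$ and $1-q_t$ on $A$.

**Lemma 5.** *The output $M$ is an account of width $c$ whose range spans the two ranges. On every initial segment of its window,*
$$V_\theta(M)\le V_\theta(A)+\omega\tau\qquad\text{and}\qquad V_\theta(M)\le V_{\theta+\gamma}(F)+\tau\big(2+\ln(1/\omega)\big).$$

The proof is in Appendix A.4.

### 4.5 All Prices

Let $N=\lceil1/\epsilon\rceil$ and fix a cutoff $\bar T\ge1$. The grid of prices is
$$\Lambda=\{0\}\cup\{2^{j/N}\Delta/D:\ j\in\mathbb Z,\ j\ge-N\lceil\log_2\bar T\rceil\}.$$
Consecutive positive prices differ by a factor of at most $1+\epsilon$. Let $\Lambda_0$ consist of the prices with $\lambda D\le\Delta$. For $k\ge1$, let $\Lambda_k$ consist of those with $2^{k-1}\Delta<\lambda D\le2^k\Delta$. With $W_k=2^{k+1}\Delta$, every $\lambda\in\Lambda_k$ satisfies $c_\lambda\le W_k\le4c_\lambda$.

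A merge at a high price has a large overhead, which a candidate with small regret cannot absorb. SELECT therefore admits $\Lambda_k$ only after the markup on its own waste has paid for it.

> **Algorithm 3** SELECT
>
> 1. For each $k$, list $\Lambda_k$ as $\lambda_1>\lambda_2>\cdots$. Put $\omega_j=1/j^2$, except that $\omega_j=1$ if $\lambda_j=0$. Build an account $\Gamma_k$, running from timeslot 1, by starting with TRACK$(\lambda_1)$ and setting, for $j=2,3,\dots$,
> $$\Gamma_k\leftarrow\mathrm{MERGE}(\Gamma_k,\mathrm{TRACK}(\lambda_j);W_k,1+2\delta,\delta,\omega_j).$$
> 2. For epochs $n=0,1,2,\dots$, put $\gamma_k=\frac\delta4\,2^{(k-n)/2}$ and $\theta_k=1+\delta+\sum_{j=k+1}^n\gamma_j$. On the window starting with this epoch, let $M_0=\Gamma_0$ and
> $$M_k=\mathrm{MERGE}(\Gamma_k,M_{k-1};W_k,\theta_k,\gamma_k,1),\qquad k=1,\dots,n.$$
> 3. Play the actions of $M_n$. End the epoch after the first timeslot at which the total waste of $M_n$ reaches $2000\,W_n/\delta^2$.

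**Theorem 6.** *On every instance, for every $\lambda\in\Lambda$, every partition of $(0,T]$ into intervals $J_1,\dots,J_S$, all indices $i_1,\dots,i_S$ and every $L$,*
$$R^{\rm SELECT}(L)\le\lambda L+(1+\epsilon)\sum_{s=1}^SH^\lambda(\mathcal A_{i_s,\lambda};J_s)+\frac{C}{\epsilon^2}\,S(\Delta+\lambda D)\kappa+\frac C\epsilon\,\Delta\,\chi(\lambda). \tag{5}$$
*Here $\chi(\lambda)=\ln(1+\log_2(\Delta/(\lambda D)))$ if $0<\lambda D<\Delta$, and $\chi(\lambda)=0$ otherwise. For $\lambda=0$ the bound includes $L=\infty$, with $\lambda L=0$.*

The proof is in Appendix A.5. Neither $T$ nor $\bar T$ appears in (5). The factor $1+\epsilon$ multiplies only the excess, and the grid of prices does not count toward $K$.

If $T\le\bar T$, only $O(\epsilon^{-1}\log(2\bar T))$ prices are ever used. For each of them, a timeslot requires the $K$ candidates' actions and the value of one offline convex program.

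## 5 REGRET GUARANTEES

In Sections 5.1 and 5.2 we take $\bar T\ge T$. Overestimating $T$ affects only the running time.

### 5.1 Arbitrary Candidates

**Corollary 7.** *Let $\mathcal A_1,\dots,\mathcal A_K$ be any online algorithms. On every instance,*
$$R^{\rm SELECT}(\infty)\le(1+\epsilon)\min_iR^{\mathcal A_i}(\infty)+\frac{C\Delta\kappa}{\epsilon^2}. \tag{6}$$
*At the same time, for every finite $L$ and with $L'=L+6D\kappa$,*
$$R^{\rm SELECT}(L)\le\frac C{\epsilon^2}\Big(\min_i\bar R^{\mathcal A_i}(L')+\Delta\kappa+\Delta\ln\ln\frac{L'}D\Big). \tag{7}$$

The proof is in Appendix A.6. Because (6) holds instance by instance, SELECT inherits every guarantee that any candidate has against the offline optimum. If one candidate is optimal on the instance, SELECT is optimal up to an additive constant.

This covers randomized algorithms for finite metrical task systems with bounded task costs and an oblivious adversary. Take $\mathcal X$ to be the distributions over states with the transportation norm, and let $\hat y_t=f_t$. The term $\epsilon\cdot\mathrm{cost}(\mathcal A_i)$ of [4] becomes $\epsilon\cdot(\mathrm{cost}(\mathcal A_i)-\mathrm{OPT})$.

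### 5.2 Unknown Prediction Quality

Let the norm be Euclidean and let the costs have subgradients of norm at most $G$. Suppose that $Q$ predictors each forecast the next $w$ convex cost functions. For a predictor with one-step forecasts $\hat f_t$, the error budget of [8] is
$$B_1=\sum_t\sup_x|f_t(x)-\hat f_t(x)|.$$
Consider the following portfolio of $K=1+Q(w+1)$ candidates:

- OGD with step size $D/\lambda$;
- for each predictor, the proximal rule $x_t=\arg\min_{x\in\mathcal X}\hat f_t(x)+\frac{\lambda}{2D}\|x-x_{t-1}\|^2$, used in place of OBD as in [19];
- CHC for each predictor and each commitment level $v\le w$.

At $\lambda=0$ the first two kinds stay at $x_0$.

**Corollary 8.** *For every finite $L$, with $\tilde L=L+C\epsilon^{-2}D\kappa$,*
$$R^{\rm SELECT}(L)\le(1+\epsilon)\min\Big\{\sqrt{2G(G+2\alpha)D\tilde LT},\ \ 2B_1+\alpha\sqrt{2D\tilde LT},\ \ R^{\mathrm{CHC}}(\infty)\Big\}+O\Big(\frac{\Delta}{\epsilon^2}\Big(\kappa+\ln\ln\frac{\tilde L}D\Big)\Big).$$
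*The minimum also ranges over predictors and commitment levels.*

The proof is in Appendix A.7. The three terms correspond to the three rows of Table 1 in [8]. The last is the realized regret of CHC, so any bound for CHC can be substituted.

Prediction quality may also vary over time. If $\kappa$ is replaced by $S\kappa$, the same proof lets $B_1$ be the error of the best schedule that uses one predictor on each of $S$ intervals.

### 5.3 Arbitrary Error Models

The conclusion extends to models whose optimal rates are unknown. An *instance* is a finite sequence of pairs $(\hat y_t,f_t)$ satisfying (1).

**Definition 4.** *A budget is a map $b$ from instances to $[0,\infty]$ that vanishes on the empty instance and satisfies $b(\mathbf y\mathbf y')\ge b(\mathbf y)+b(\mathbf y')$ under concatenation. It is additive if equality always holds. Its minimax regret is*
$$R^*_b(B,L)=\inf_{\mathcal A}\ \sup_{b(\mathbf y)\le B}R^{\mathcal A}(L).$$

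The algorithm in this infimum knows $b$, $B$ and $L$. The number of timeslots and the one-step error $B_1$ are additive budgets. The multi-step errors of [8] are budgets, and so are nonnegative weighted sums of budgets. A per-timeslot restriction, such as strong convexity, is imposed by giving violations the value $\infty$.

**Theorem 9.** *For any budgets $b_1,\dots,b_K$ there is one online algorithm, not given $T$, with the following property. For all $i$, all finite $B$ and $L$, and every integer $n\ge\max\{\kappa,L/(8D)\}$, on every instance with $b_i(\mathbf y)\le B$,*
$$R(L)\le Cn\big(R^*_{b_i}(B/n,3D)+\Delta\big). \tag{8}$$
*If $b_i$ is additive, then $R^*_{b_i}(B,4nD)\ge n\big(R^*_{b_i}(B/n,3D)-\Delta\big)$. Hence, with $L'=\max\{L,4D\lceil\kappa\rceil\}$,*
$$R(L)\le C\big(R^*_{b_i}(B,L')+\Delta L'/D\big). \tag{9}$$

The proof is in Appendix A.8. This answers the question of [8] about path length in the minimax sense. Up to the last term in (9), even exact knowledge of $L$ is worth only a constant factor. In the same sense, the single case $L=3D$ determines the minimax regret at all longer path lengths.

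## 6 LOWER BOUNDS

The next bounds hold for every online algorithm, including those that know all the parameters and are free to ignore the candidates.

**Theorem 10.** *Let $g\ge1$ be an integer. The following hold on suitable domains with $\alpha=0$ and $D=\Delta=2$, for all large $T$.*

*(a) For each $K=2^d$, $d\ge1$, there are $K$ candidates such that every online algorithm has an instance with $R(1)\ge g\log_2K-\frac12$, on which some candidate has $H^{2g}=0$ and $\bar R(L)\le2gL$ for all $L$.*

*(b) For each finite $L$ there are two candidates such that every online algorithm has an instance with $R(1)\ge g-\frac12$, on which some candidate has $R(L)\le0$.*

The proof is in Appendix A.9. Letting $g\to\infty$ in (a) shows that the term $\lambda D\kappa$ in (5) has the optimal order. It also shows that $L'$ in (7) cannot be reduced to $L+o(D\log K)$, whatever function of $K$ multiplies $\Delta$. By (b), the piecewise regret in (7) cannot be replaced by ordinary regret at any fixed path length.

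## 7 CONCLUSION

Dynamic regret survives online algorithm selection. Against the offline optimum the loss is a factor $1+\epsilon$ and a constant. Under a path length constraint, choosing among $K$ algorithms costs about as much as giving the comparator $\log K$ extra moves, and the path length need not be known.

Some questions remain. We have not shown that the $\epsilon^{-2}$ dependence or the iterated logarithm is necessary. The lower bounds use the $\ell_\infty$ and $\ell_1$ norms, so a smaller dependence on $K$ may be possible in Euclidean space. Theorem 9 is an existence statement. Finally, SELECT has large constants and solves offline problems as it runs, so a lighter version would be needed before deployment.

## A PROOFS

### A.1 Theorem 1

*Proof.* Let $x_0=D/2$, and let the candidates stay at $0$ and at $D$. Put $a=(1+1/T)\alpha$. Let $X_t=0$ for $t\le\pi-1$, let $X_{k\pi-1}=(-1)^ka$ for $k\ge2$, and interpolate linearly. Set $f_t(x)=(X_t-X_{t-1})x$.

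For any trajectory $u$, summation by parts gives $\sum_tf_t(u_t)\ge-aD-a\,\mathrm{len}(u)$. Since $\mathrm{len}(u)\le DT$, we get $\mathrm{cost}(u)\ge-3\alpha D$. Each candidate costs at most $\alpha D/2+aD$, so its regret is at most $6\alpha D$.

At time $k\pi$ with $k\ge2$, the candidates' past costs differ by $aD>\alpha D$. The rule therefore selects $0$ for even $k$ and $D$ for odd $k$, and all its timeslot costs are nonnegative. For each odd $k\ge3$ with $(k+1)\pi\le T$, it pays $2aD$ in operating cost and $2\alpha D$ for moving there and back. There are at least $T/(2\pi)-2$ such $k$. Staying at $0$ costs only $\alpha D/2$, and the bound follows. □

### A.2 Lemmas 2 and 3

*Proof of Lemma 2.* The first inequality is immediate, and it is an equality whenever $Z_t>0$. Cut $J$ after every timeslot at which $Z=0$. Consider a part that begins after timeslot $s'$ and has its last overflow at $t'$. Then $Z_{t'}=c$ and $Z>0$ on $(s',t']$. The overflow of this part therefore equals
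$$Z_{s'}+\sum_{(s',t']}a-c.$$
Only the first part can have $Z_{s'}>0$, so summing proves the second claim. The last claim is the case $s=0$. □

*Proof of Lemma 3.* Suppose $a^i\preceq_c0$ for each $i$, with buffer levels $Z^i\in[0,c]$. By Lemma 2,
$$\sum_iq_t(i)a^i_t\le\langle q_t,Z_t\rangle-\langle q_t,Z_{t-1}\rangle\le\langle q_t,Z_t\rangle-\langle q_{t-1},Z_{t-1}\rangle+c\nu_t .$$
Hence
$$\Big(\sum_iq_t(i)a^i_t-c\nu_t\Big)_t\preceq_c0. \tag{10}$$
Taking $a^i=m^i-p^\mu$ gives (C2). Taking $a^i=p^\mu-m^i-e^i$ gives (C3), because
$$m_t+e_t=\sum_iq_t(i)(m^i_t+e^i_t)+2c\nu_t+c\nu_{t-1}.$$

For (C1), write
$$x_t-x_{t-1}=\sum_iq_{t-1}(i)(x^i_t-x^i_{t-1})+\sum_i\big(q_{t-1}(i)-q_{t-2}(i)\big)x^i_{t-1}.$$
The second sum has norm at most $D\nu_{t-1}$. By convexity and (1),
$$\ell_t(x)\le\sum_iq_{t-1}(i)\ell_t(x^i)+\alpha D\nu_{t-1}\le\sum_iq_t(i)\ell_t(x^i)+c\nu_t+c\nu_{t-1}.$$
Now apply (10) with $a^i=\ell(x^i)-m^i-e^i$. □

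### A.3 Lemma 4

*Proof.* By (3) and the monotonicity of $P^\mu(I)$ in $\mu$, we have $p^\mu\preceq_{c_\mu}p^{\mu'}$ whenever $\mu\le\mu'$. This gives (C2) and (C3) for each $(x^i,m^i,e^i)$, and Lemma 2 gives (C1). By Lemma 3 the mixture is an account. Lemma 2 and (3) also give
$$0\le e^i_t\le\Delta,\qquad\sum_Je^i\le H^\lambda(\mathcal A_{i,\lambda};J)+c. \tag{11}$$

Within a phase, let $\Phi_t=-\tau\ln\big(\frac1K\sum_i\exp(-E^i_t/\tau)\big)$, which starts from $0$. Let $\psi\ge0$ be its increment at timeslot $t$. Let $q'$ be uniform at the first timeslot of the phase and equal to $q_{t-1}$ otherwise. Then
$$q_t(i)=q'(i)\exp\big((\psi-e^i_t)/\tau\big).$$
Nonnegativity of $\mathrm{KL}(q_t\|q')$ gives $\sum_iq_t(i)e^i_t\le\psi$. Also $q'(i)\ge q_t(i)\exp(-\psi/\tau)$, so $\frac12\|q_t-q'\|_1\le\psi/\tau$. The reset at the start of the phase adds at most $1$ to $\sum\nu_t$.

Write $E^i$ and $\Phi$ for the values at the end of the phase. Since $\Phi\le\min_iE^i+\tau\ln K$,
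$$\sum_{t\in\text{phase}}\Big(\sum_iq_t(i)e^i_t+4c\nu_t\Big)\le(1+\delta)\Phi+4c\le(1+\delta)\min_iE^i+\delta h .$$

For a completed phase contained in $J_s$, we have $\min_iE^i\ge h$, so this is at most $(1+2\delta)E^{i_s}$. There are at most $S$ other phases. Each has $\min_iE^i\le h+\Delta$ and contributes at most $2h$. By (4) and (11),
$$\sum_te_t\le(1+2\delta)\sum_sH^\lambda(\mathcal A_{i_s,\lambda};J_s)+3Sh.$$
Finally, $m_t\le p^\lambda_t$, so $\sum_tm_t\le P^\lambda_T$. □

### A.4 Lemma 5

*Proof.* The output is an account by Lemma 3. Choose a price $\mu$ between the two ranges. Then $m^F\preceq_cp^\mu\preceq_cm^A+e^A$, so the buffer of capacity $2c$ never overflows. Lemma 2 gives $g_t\ge0$.

Let the initial segment be $(0,t']$ and let $Y=\sum_t(q_{t-1}-q_t)^+$ be the total decrease of $q$. Then $\sum_t\nu_t\le q_{t'}+2Y$. Summation by parts gives
$$\sum_tq_t(Z_t-Z_{t-1})=q_{t'}Z_{t'}+\sum_t(q_{t-1}-q_t)Z_{t-1}\le2c(q_{t'}+Y).$$
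By (4), the definition of $g_t$, and $\theta\le2$,
$$\begin{aligned}V_\theta(M)&\le V_\theta(A)-\sum_tq_t(g_t-\theta e^F_t)+\sum_tq_t(Z_t-Z_{t-1})+8c\sum_t\nu_t\\&\le V_\theta(A)-\sum_tq_t(g_t-\theta e^F_t)+10c\,q_{t'}+18cY.\end{aligned} \tag{12}$$

We claim that
$$q_t(g_t-\theta e^F_t)\ge\phi(\sigma_t)-\phi(\sigma_{t-1})+18c\,(q_{t-1}-q_t)^+ . \tag{13}$$
Put $\psi=\phi(\sigma_t)-\phi(\sigma_{t-1})$. Convexity of $\phi$ gives $q_t(\sigma_t-\sigma_{t-1})\ge\psi$.

If $\sigma_t\ge\sigma_{t-1}$, then $q_t\ge q_{t-1}$, and (13) follows from $g_t-\theta e^F_t\ge\sigma_t-\sigma_{t-1}$.

If $\sigma_t<\sigma_{t-1}$, then $g_t\ge0$ gives
$$q_t(g_t-\theta e^F_t)\ge\frac\theta{\theta+\gamma}\,q_t(\sigma_t-\sigma_{t-1})\ge\psi+\frac\gamma{\theta+\gamma}(-\psi).$$
Since $\tau\phi''=\phi'(1-\phi')\le\phi'$, integration gives $-\psi\ge\tau(q_{t-1}-q_t)$. Moreover $\gamma\tau/(\theta+\gamma)\ge18c$. This proves (13).

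Substituting (13) in (12) and using $\phi(0)\le\omega\tau$, we obtain
$$V_\theta(M)\le V_\theta(A)-\phi(\sigma_{t'})+\omega\tau+10c\,q_{t'} .$$
The first bound follows from $\phi\ge\tau\phi'$ and $\tau\ge10c$. The second follows from $\phi(\sigma)\ge\sigma-\tau\ln(1/\omega)$ and
$$\sigma_{t'}=V_\theta(A)-V_{\theta+\gamma}(F)+Z_{t'},\qquad Z_{t'}\ge0. \qquad\square$$

### A.5 Theorem 6

*Proof.* Let $\lambda$ be the $j$-th price of $\Lambda_k$. In every merge of Algorithm 3 the second account has the lower prices, so Lemma 5 applies.

**Step 1: within a group.** Apply the second bound of Lemma 5 at the merge that introduces $\lambda$, if there is one, and the first bound at all later merges. Their priors sum to at most $2$. Hence
$$V_{1+2\delta}(\Gamma_k)\le V_{1+3\delta}(\mathrm{TRACK}(\lambda))+\frac{36W_k}\delta\Big(4+\ln\frac1{\omega_j}\Big). \tag{14}$$

**Step 2: epochs $n\ge k$.** Let $I_n$ be epoch $n$, let $U_n$ be the waste of $M_n$ in it, and let $\beta_n=1000W_n/\delta$. A completed epoch has $\delta U_n\ge\beta_{n+1}$.

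We have $\sum_{r\le n}2^{(r-n)/2}<3.42$. Therefore $\theta_r+\gamma_r=\theta_{r-1}\le1+2\delta$. The merge defining $M_r$ has $\tau_r=144\cdot2^{(r-n)/2}W_n/\delta$, and Lemma 5 gives
$$V_{\theta_r}(M_r;I_n)\le\min\{V_{1+2\delta}(\Gamma_r;I_n),\ V_{\theta_{r-1}}(M_{r-1};I_n)\}+2\tau_r .$$
Iterating from $r=n$ downward, and recalling that $\theta_n=1+\delta$ and $M_0=\Gamma_0$,
$$V_{1+\delta}(M_n;I_n)\le V_{1+2\delta}(\Gamma_k;I_n)+990W_n/\delta .$$
By (C1), and allowing $\alpha D$ for the move at the start of the epoch, SELECT pays at most $V_1(M_n;I_n)+2W_n$ in $I_n$. Thus
$$\mathrm{cost}_{I_n}(\mathrm{SELECT})\le V_{1+2\delta}(\Gamma_k;I_n)+\beta_n-\delta U_n. \tag{15}$$
Summed over the epochs $n\ge k$, the terms $\beta_n-\delta U_n$ telescope to at most $\beta_k$.

**Step 3: epochs $n<k$.** Suppose $k\ge1$ and put $\mu=2^{k-1}\Delta/D$. Then (C2) holds at $\mu$ for each such $M_n$, and (C3) holds at $\mu$ for $\Gamma_k$.

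Before the last timeslot of $I_n$, the waste is below $2000W_n/\delta^2$. The last timeslot costs at most $p^\mu_t+\Delta$. By (C1) and (C2),
$$\mathrm{cost}_{I_n}(\mathrm{SELECT})\le\sum_{I_n}p^\mu+\frac{2000W_n}{\delta^2}+2W_n+\alpha D+\Delta\le\sum_{I_n}p^\mu+\frac{2003W_n}{\delta^2}.$$
Let $I'$ be the union of these epochs, which may be the whole horizon. We have $\sum_{n<k}W_n\le W_k$, and (C3) gives $\sum_{I'}p^\mu\le V_{1+2\delta}(\Gamma_k;I')+W_k$. Together with Step 2,
$$\mathrm{cost}(\mathrm{SELECT})\le V_{1+2\delta}(\Gamma_k)+3004\,W_k/\delta^2 . \tag{16}$$

**Step 4: conclusion.** Combine (2), (16), (14) and Lemma 4, using $W_k\le4c_\lambda$ and $(1+3\delta)(1+2\delta)\le1+\epsilon$. It remains to bound $\ln(1/\omega_j)$.

- If $k\ge1$, then $j\le N$.
- If $k=0$ and $\lambda>0$, then $j=1+N\log_2(\Delta/(\lambda D))$.
- If $\lambda=0$, then $\omega_j=1$.

In all cases $\ln(1/\omega_j)\le2/\epsilon+2\chi(\lambda)$. Since $W_k=2\Delta$ whenever $\chi(\lambda)>0$, this proves (5). □

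For the count of prices, (15) with $k=0$ shows that a completed epoch satisfies $\beta_n\le V_{1+2\delta}(\Gamma_0;I_n)-\mathrm{cost}_{I_n}(\mathrm{SELECT})$. The account $\Gamma_0$ has $m_t\le\max f_t$ and $e_t=O(\Delta|\Lambda_0|)$. Hence $2^n=O(T\log(2\bar T))$.

### A.6 Corollary 7

*Proof.* Take intervals attaining $H^0(\mathcal A)$, and on each replace the trajectory of $\mathcal A$ by a path attaining $P^0(I_k)$. Entering and leaving an interval adds at most $2\alpha D\le c_0$. The new trajectory therefore costs at most $\mathrm{cost}(\mathcal A)-H^0(\mathcal A)$. So $H^0(\mathcal A)\le R^{\mathcal A}(\infty)$, and (6) is (5) with $\lambda=0$ and $S=1$.

For (7) we may assume $L\le DT$, since no path is longer. Fix a candidate and let $\bar R=\bar R(L')$. Take any family of disjoint intervals with paths, of total size $z=\sum_k(D+\mathrm{len}_{I_k}(u^k))$.

Give each covered timeslot a size equal to its step length, plus $D$ if it begins an interval. This is at most $2D$. Go through the timeslots in order, closing a batch whenever its size reaches $L'/2$. A batch that begins inside an interval needs a further $D$. Each batch is thus a family of size at most $L'/2+3D\le L'$, and there are at most $1+2z/L'$ batches.

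The family's total regret is therefore at most $\bar R+2\bar Rz/L'$. Hence $H^\lambda\le\bar R$ for every $\lambda\ge2\bar R/L'$.

Choose the smallest grid price $\lambda\ge(2\bar R+\Delta)/L'$. Either it is at most twice this value, or it is the least positive grid price, which is at most $\Delta/(DT)$. In both cases $\lambda L'\le4\bar R+7\Delta\kappa$ and $\chi(\lambda)\le\ln(1+\log_2(L'/D))$. Now apply (5). □

### A.7 Corollary 8

*Proof.* For OGD, the standard one-step inequality [23] and $\|x_t-x_{t-1}\|\le DG/\lambda$ give
$$\ell_t(x)-f_t(u_t)\le\frac\lambda{2D}\big(\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2\big)+\frac{DG(G+2\alpha)}{2\lambda}.$$
For the proximal rule, strong convexity of its objective gives
$$\hat f_t(x_t)-\hat f_t(u_t)\le\frac\lambda{2D}\big(\|x_{t-1}-u_t\|^2-\|x_t-u_t\|^2-\|x_t-x_{t-1}\|^2\big).$$
Its switching cost is absorbed by $\alpha z-\lambda z^2/(2D)\le\alpha^2D/(2\lambda)$. Replacing $\hat f_t$ by $f_t$ adds at most $2\sup|f_t-\hat f_t|$.

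For $x\in\mathcal X$ we have $\|x-u_t\|^2-\|x-u_{t-1}\|^2\le2D\|u_t-u_{t-1}\|$. On any interval $I$, the remaining squared terms therefore telescope to at most $\lambda D/2+\lambda\,\mathrm{len}_I(u)$. Writing $B_1(J)$ for the error accumulated in $J$,
$$H^\lambda(\mathrm{OGD};J)\le\frac{DG(G+2\alpha)|J|}{2\lambda},\qquad H^\lambda(\mathrm{prox};J)\le2B_1(J)+\frac{\alpha^2D|J|}{2\lambda}.$$

On the whole horizon, each bound has the form $a'+a/\lambda$. Assume $L\le DT$ and take the smallest grid price $\lambda\ge\max\{\sqrt{a/\tilde L},\Delta/\tilde L\}$. Then
$$\lambda\tilde L+(1+\epsilon)\Big(a'+\frac a\lambda\Big)\le(1+\epsilon)\big(a'+2\sqrt{a\tilde L}\big)+O(\Delta\kappa/\epsilon^2),$$
and $\chi(\lambda)\le\ln(1+\log_2(\tilde L/D))$. Inequality (5) gives the first two terms. The third follows as in (6), since $R(L)\le R(\infty)$. □

### A.8 Theorem 9

*Proof.* Run SELECT with $\epsilon=1$ and $\bar T=1$. Fix a budget $b=b_i$ and a price $\lambda$, and put $\rho=\lambda D/8$. If $\rho<\Delta$, let $\mathcal A_{i,\lambda}$ stay at $x_0$. Otherwise construct it as follows.

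**A base algorithm.** There is an algorithm $\mathcal B$ with $R^{\mathcal B}(3D)\le\rho$ on every instance $\mathbf y$ such that $b(\mathbf y)<\infty$ and $R^*_b(b(\mathbf y),3D)<\rho$. Indeed, algorithms are maps from histories to $\mathcal X$ and form a compact product space. Each instance imposes a closed condition. Finitely many of these conditions can be met together, by taking a near-minimax algorithm for the largest of their budgets. Compactness gives $\mathcal B$.

**Restarts.** The candidate runs $\mathcal B$ repeatedly, each time as if on a new instance starting from $x_0$. Let $r_t(\cdot)$ be the constrained regret of the current run through timeslot $t$, as a separate instance. End the run after the first timeslot at which $r_t(3D)>\rho$, called a *failure*, or $r_t(2D)<-\rho$.

The function $r_t$ is nondecreasing and concave, because the offline problem is convex. It changes by at most $\Delta\le\rho$ per timeslot. Throughout a run, therefore, $-2\rho\le r_t(2D)\le r_t(3D)\le2\rho$. Monotonicity and concavity give, for all $z\ge0$,
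$$r_t(D+z)\le r_t(2D)+\lambda z,\qquad r_t(3D+z)\le2\rho+\lambda z. \tag{17}$$

Let $I$ be a whole run that ended at time $t$ without failure, and let $u$ be any path on $I$. Starting $u$ from $x_0$ adds at most $D$ to its length and $\alpha D$ to its cost. The restart costs the candidate at most $\alpha D$. By (17),
$$\mathrm{cost}_I(\mathcal A_{i,\lambda})-\mathrm{cost}_I(u)\le r_t(D+\mathrm{len}_I(u))+2\alpha D\le\lambda\,\mathrm{len}_I(u).$$

Next let $I=(s,t]$ be any interval within a run. Precede $u$ by an optimal path of length at most $2D$ for the part of the run through $s$. That part has regret $r_s(2D)\ge-\rho$, taken to be $0$ if the part is empty. Hence
$$\mathrm{cost}_I(\mathcal A_{i,\lambda})-\mathrm{cost}_I(u)\le r_t(3D+\mathrm{len}_I(u))-r_s(2D)+2\alpha D\le4\rho+\lambda\,\mathrm{len}_I(u).$$

Every interval consists of completed runs and at most two partial runs. The partial runs contribute at most $8\rho\le c_\lambda$. So $H^\lambda(\mathcal A_{i,\lambda})$ is at most $4\rho$ times the number of failures.

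**Upper bound.** We may assume $R^*_b(B/n,3D)$ is finite. Choose the smallest grid price with $\rho>\max\{R^*_b(B/n,3D),\Delta\}$; then $\rho$ is at most twice this maximum. Every failed run has budget greater than $B/n$. By superadditivity there are at most $n$ failures. Inequality (5) gives
$$R(L)\le8\rho L/D+8\rho n+C\rho\kappa,$$
which proves (8).

**Lower bound.** Let $b$ be additive, let $\mathcal A$ be any algorithm, and let $v<R^*_b(B/n,3D)$. After any history, the continuation of $\mathcal A$ defines an algorithm for a new instance. We can therefore append $n$ blocks, each of budget at most $B/n$, on each of which that continuation has $3D$-constrained regret above $v$.

The whole instance has budget at most $B$. The blocks' comparators join into a path of length at most $4nD$. Joining changes the cost of $\mathcal A$, and that of the comparator, by at most $\alpha D$ per block. Thus $R^{\mathcal A}(4nD)\ge n(v-\Delta)$, as claimed. Inequality (9) follows by taking $n=\lfloor L'/(4D)\rfloor$. □

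### A.9 Theorem 10

*Proof.* In both parts $x_0=0$, and each cost is a single coordinate of the action times an independent fair sign $\xi_t$. There are finitely many stages. A stage ends when the sum of its signs reaches a given absolute value, and costs are zero after the last stage.

The cost of an online algorithm has mean zero and absolute value at most $T$. The probability that the stages are unfinished at time $T$ is exponentially small in $T$. For large $T$, some finished instance therefore has algorithm cost at least $-\frac12$. Fix such an instance.

**(a)** Let $\mathcal X=[-1,1]^d$ with the $\ell_\infty$ norm, and let the candidates stay at its vertices. Stage $j\le d$ uses $f_t(x)=\xi_tx(j)$ and ends at absolute value $g$. The best vertex $x^*$ costs $-dg$, so $R(1)\ge dg-\frac12$.

Consider stage $j$. By symmetry, suppose its partial sums $X_t$ end at $-g$, so that $x^*(j)=1$. For a path $u$, put $z_t=1-u_t(j)\in[0,2]$. On an interval $(s,t]$ within the stage,
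$$\sum_{r=s+1}^t\xi_rz_r=X_tz_t-X_sz_{s+1}-\sum_{r=s+1}^{t-1}X_r(z_{r+1}-z_r).$$
The last sum has absolute value at most $g$ times the path length. Each boundary term is at most $2g$, and is nonpositive when that endpoint is an endpoint of the stage. On any interval $I$, the regret of $x^*$ against $u$ is therefore at most
$$4g+g\,\mathrm{len}_I(u)\le2g\,(D+\mathrm{len}_I(u)).$$
This gives both $H^{2g}=0$ and $\bar R(L)\le2gL$.

**(b)** Let $\mathcal X$ be the unit ball of the $\ell_1$ norm on coordinates $0,\dots,T$. Stage 1 uses $f_t(x)=\xi_tx(0)$ and ends at absolute value $g$. Stage 2 uses $f_t(x)=\xi_tx(t)$ and ends at an integer $g'\ge g(1+L)+L$. Both candidates play $0$ in stage 1. In stage 2 they play the $t$-th unit vector and its negative.

A fixed point on coordinate $0$ costs $-g$, so $R(1)\ge g-\frac12$. A path $u$ of length at most $L$ gains at most $g(1+L)$ in stage 1, by summation by parts. In stage 2 it gains at most $\sum_t|u_t(t)|\le L$. The better candidate gains $g'$, so it has $R(L)\le0$. □
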